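\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\GFT}{\mathsf{GFT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\FBW}{\mathsf{FBW}}
\newcommand{\Pro}{\mathsf{Pro}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Pricing at the Samples in Bilateral Trade with a Broker:\\ Exact Ratios and Profit under Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a broker who sees one sample from a buyer's distribution and one from a seller's, and posts the two samples as prices. Under monotone hazard rates, Hajiaghayi, Peng, and Shin proved that she earns at least $2/55$ of the optimal profit if the distributions are identical, and at least $1/180$ if the buyer's distribution stochastically dominates the seller's.

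We show that Myerson regularity is enough. On regular distributions, the worst-case ratios of their two mechanisms to the optimal (interim individually rational) profit are exactly $7/48$ and $7/96$, respectively. Always offering the larger sample to the buyer raises the second ratio to at least $(\sqrt2-1)/4>1/10$. Without regularity, no dominant-strategy, ex-post individually rational mechanism with a fixed number of samples guarantees a constant fraction. This answers a question that they left open.

For gains-from-trade and social welfare we assume only stochastic dominance. We prove that their lower bounds of $0.1254\ldots$ and $0.1321\ldots$ are exact for their mechanism, and that offering the larger sample to the buyer improves these ratios to exactly $0.1969\ldots$ and $0.2154\ldots$.
\end{abstract}

\section{Introduction}
In bilateral trade, one seller holds an item, one buyer may want it, and each knows only his own valuation. \citet{myerson1983efficient} showed that incentive compatibility, voluntary participation, and budget balance are in general incompatible with efficient trade. They also described the mechanism that maximizes the profit of a \emph{broker} who stands between the two agents. That mechanism is tailored to the two valuation distributions, which a real platform seldom knows.

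\citet{hajiaghayi2026single} asked what a broker can do with one sample $p$ from the buyer's distribution $F$ and one sample $q$ from the seller's distribution $G$. When $F$ stochastically dominates $G$, they use the \emph{unsorted} mechanism $\M_0$, which offers $p$ to the buyer and $q$ to the seller and cancels the trade if $p<q$. When $F=G$, they use the \emph{sorted} mechanism $\M_1$, which offers $\max(p,q)$ to the buyer and $\min(p,q)$ to the seller. They obtain constant approximations to the first-best gains-from-trade (GFT) and social welfare (SW), and, if both distributions have monotone hazard rates (MHR), to the optimal profit.

Their profit guarantees are small and come with no upper bounds. They are proved by comparing profit with the first-best GFT, and the MHR assumption used for this excludes heavy tails. Whether a constant is possible for general distributions is posed there as an open question. Their GFT and SW bounds under stochastic dominance also leave gaps. Our results, summarized in Tables~\ref{tab:sym} and~\ref{tab:dom}, are as follows.

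\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Ratio of $\M_1$ & \cite{hajiaghayi2026single} & This paper\\
\hline
Profit / optimal profit, doubly regular & --- & $=7/48$\\
Profit / optimal profit, doubly MHR & $\ge 2/55$ & $\ge 7/48$\\
Profit / first-best GFT, doubly MHR & $\ge 2/55$ & $=11/144$\\
Profit / optimal profit, general & open & $=0$\\
\hline
\end{tabular}
\caption{Worst-case ratios in the symmetric setting.}
\label{tab:sym}
\end{table}

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Ratio & $\M_0$, \cite{hajiaghayi2026single} & $\M_0$, this paper & $\M_1$, this paper\\
\hline
GFT / first-best GFT & $[0.1254,\,7/48]$ & $=0.1254\ldots$ & $=0.1969\ldots$\\
SW / first-best SW & $[0.1321,\,1/6]$ & $=(3-\sqrt2)/12$ & $=(4-\sqrt2)/12$\\
Profit / optimal profit, regular & --- & $=7/96$ & $[(\sqrt2-1)/4,\,7/48]$\\
Profit / optimal profit, MHR & $\ge 1/180$ & $\ge 7/96$ & $\ge(\sqrt2-1)/4$\\
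Profit / first-best GFT, MHR & $\ge 1/180$ & $[1/27,\,11/288]$ & $[1/20,\,11/144]$\\
\hline
\end{tabular}
\caption{Worst-case ratios in the stochastic dominance setting. An interval gives a lower and an upper bound.}
\label{tab:dom}
\end{table}

Our main result replaces MHR by the weaker assumption of regularity and finds the exact constants. On regular distributions, the mechanisms of~\cite{hajiaghayi2026single} earn $7/48$ of the Myerson--Satterthwaite optimal profit in the symmetric setting and $7/96$ under stochastic dominance, and neither constant can be increased (Theorems~\ref{thm:sym}, \ref{thm:sym-ub}, \ref{thm:dom-pro}, and~\ref{thm:dom-ub}). The proof works with the optimal profit directly. It splits that profit at a median, uses the buyer's regularity to reduce the upper half to an inequality in one variable, and proves this inequality from the seller's regularity. Some assumption of this kind is needed. For general symmetric instances, no dominant-strategy, ex-post individually rational mechanism with a fixed number of samples achieves a constant (Theorem~\ref{thm:imp}).

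We also analyze the sorted mechanism under stochastic dominance. For regular distributions it earns more than a tenth of the optimal profit. With no assumption beyond dominance, we find the exact GFT and SW ratios of both mechanisms (Theorems~\ref{thm:dom-eff} and~\ref{thm:dom-ub}). Those of $\M_1$ exceed even the upper bounds that~\cite{hajiaghayi2026single} give for $\M_0$. Throughout, an exact ratio is the worst case of the stated mechanism. We do not claim optimality among all single-sample mechanisms.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:model} fixes the model. The results are in Section~\ref{sec:main}, with supporting proofs in the appendices.

\section{Related Work}\label{sec:rel}
The broker's problem goes back to \citet{myerson1983efficient}. \citet{niazadeh2014simple} approximate her optimal profit with affine fees that use knowledge of the buyer's distribution. \citet{hajiaghayi2025bilateral} study the efficiency of trade under a profit-maximizing broker. The sorted mechanism appears there, for symmetric agents, with a GFT guarantee of $1/12$. More recently, \citet{brustle2026regret} study how a broker learns the best pair of prices over many rounds, and they separate the regret rates for MHR and regular distributions.

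For one-sided markets, \citet{dhangwatnotai2010revenue} show that pricing at a sample earns half of the optimal revenue from a regular buyer. Our profit bounds are two-sided counterparts of this result, and the chord estimate in Lemma~\ref{lem:reg} is a form of their concavity argument. Single-sample trade without a broker is studied by \citet{babaioff2020bulow}, \citet{dutting2021efficient}, and \citet{kang2022fixed}. In particular, \cite{babaioff2020bulow} prove that under stochastic dominance, offering a buyer sample to both agents has a GFT ratio between $1/4$ and $7/16$. Proposition~\ref{prop:nobroker} shows that it is $3/8$. The use of a median to separate the two sides of the market is familiar from \citet{mcafee2008gains}.

The closest work is~\cite{hajiaghayi2026single}, whose bounds are the best we know of for this model. It already determines the symmetric GFT and SW ratios, $7/24$ and $2/3$. The formula for the profit of $\M_0$, the integrand $N_0$ below, and the resulting GFT and SW lower bounds for $\M_0$ are also from that paper. For those two bounds, our contribution is the matching instances and an analytic treatment of the minimization.

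\section{Model}\label{sec:model}
\paragraph{Bilateral trade with a broker}
The buyer's valuation $v\sim F$, the seller's valuation $c\sim G$, and the samples $p\sim F$ and $q\sim G$ are independent. As in~\cite{hajiaghayi2026single}, both distributions are absolutely continuous, with bounded support in $[0,\infty)$. We write $S=1-F$ and $z_+=\max(z,0)$. A mechanism maps reports to a probability of trade $a$, a payment $p_b$ by the buyer, and a payment $p_s$ to the seller. The agents' utilities are $va-p_b$ and $p_s-ca$.

\paragraph{Desiderata}
A mechanism is \emph{dominant-strategy incentive compatible} (DSIC) if truthful reporting is optimal against every report of the other agent. It is \emph{Bayes--Nash incentive compatible} (BNIC) if truthful reporting is optimal in expectation against a truthful agent. It is \emph{interim individually rational} (IR) if every type of each agent has nonnegative expected utility, and \emph{ex-post IR} if utilities are nonnegative for all $(v,c)$. In $\M_0$ and $\M_1$, trade requires both agents to accept their prices, so both mechanisms are DSIC and ex-post IR.

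\paragraph{Metrics and benchmarks}
We set $\GFT=\E[(v-c)a]$, $\SW=\E[c]+\GFT$, and $\Pro=\E[p_b-p_s]$. A subscript $i\in\{0,1\}$ refers to $\M_i$. The first-best benchmarks are
\[
\FB=\E[(v-c)_+]=\int_0^\infty S(x)G(x)\,dx,\qquad \FBW=\E[c]+\FB .
\]
The \emph{optimal profit} $\Pro^*\le\FB$ is the supremum of $\Pro$ over BNIC, interim IR mechanisms that know $F$ and $G$.\footnote{This is the benchmark of Myerson and Satterthwaite, whose expression for $\Pro^*$ is referred to in~\cite{hajiaghayi2026single}. The IR condition displayed in~\cite{hajiaghayi2026single} averages over both valuations. Read literally, it permits entry fees that raise the optimal profit to $\FB$. Our MHR bounds hold against $\FB$ and so cover that reading too. Our bounds for regular distributions are for interim IR.}

\paragraph{Distribution types}
The agents are \emph{symmetric} if $F=G$, and $F$ \emph{stochastically dominates} $G$ if $F\le G$ everywhere. The buyer's distribution is \emph{MHR} if $\log S$ is concave on $\{S>0\}$, and \emph{regular} if $1/S$ is convex there. For the seller, replace $S$ by $G$. In the symmetric setting, $F$ is \emph{doubly} MHR or \emph{doubly} regular if it has the property in both roles. MHR implies regularity.

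A regular distribution has a positive density on the interior of its support, which is an interval. We take densities to be right derivatives. Our definition is a known reformulation~\cite{ewerhart2013regular,guo2021robust} of the usual one~\cite{myerson1981optimal}, namely that the virtual valuations
\[
\varphi(v)=v-\frac{S(v)}{F'(v)},\qquad \psi(c)=c+\frac{G(c)}{G'(c)}
\]
are nondecreasing. For regular $F$ and $G$, \citet{myerson1983efficient} show that
\begin{equation}\label{eq:ms}
\Pro^*=\E\big[(\varphi(v)-\psi(c))_+\big].
\end{equation}
They assume continuous positive densities, and we use the direction ``$\ge$'' only in that case. The direction ``$\le$'' follows from the envelope bounds $\E[p_b]\le\E[\varphi(v)a]$ and $\E[p_s]\ge\E[\psi(c)a]$, which do not need continuity of the densities.

\section{Main Results}\label{sec:main}
We begin with lemmas that serve both settings. Define
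\[
\Psi(\sigma,g)=\sigma^2g^2+(1-\sigma)^2(1-g)^2 .
\]

\begin{lemma}\label{lem:profit}
We have $\Pro_0=\frac14\int S^2G^2\,dx$. If $F$ stochastically dominates $G$, then $\Pro_1\ge\frac14\int\Psi(S,G)\,dx$, with equality when $F=G$.
\end{lemma}
\begin{proof}
The profit is the integral over $x$ of the probability that trade occurs and $x$ lies between the two prices. For $\M_0$, this probability is
\begin{equation}\label{eq:straddle0}
\Pr[c\le q\le x<p\le v]=\tfrac14G(x)^2S(x)^2 .
\end{equation}
For $\M_1$, we add
\begin{equation}\label{eq:straddle1}
\Pr[c\le p\le x<q\le v]=\int_{-\infty}^xG\,dF\cdot\int_x^\infty S\,dG\ \ge\ \tfrac14F(x)^2(1-G(x))^2 ,
\end{equation}
where the inequality uses $G\ge F$ and $S\ge1-G$.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $\sigma,g\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\sigma,g\ge1/2$, then $\Psi(\sigma,g)\ge(\sqrt2-1)\sigma g$.
\item[(b)] For every $\lambda\ge0$, we have $\Psi(\sigma,g)-\lambda\sigma g\ge\sigma\big(\sigma-\lambda-2\sigma(\sigma-\lambda/2)_+^2\big)$.
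\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $z=\sigma g$. If $z\ge1/2$, then $\Psi\ge z^2\ge z/2$. Otherwise, $(1-\sigma)(1-g)=\frac12-z+2(\sigma-\frac12)(g-\frac12)\ge\frac12-z>0$, so $\Psi\ge2z^2-z+\frac14\ge(\sqrt2-1)z$.

For (b), let $d=1-g\ge0$. Then
\[
\Psi-\lambda\sigma g=\sigma^2-\lambda\sigma-\sigma(2\sigma-\lambda)d+\big(\sigma^2+(1-\sigma)^2\big)d^2
\ge\sigma^2-\lambda\sigma-\sigma(2\sigma-\lambda)_+d+\tfrac12d^2 .
\]
Minimizing over $d$ gives the claim.
\end{proof}

For a regular buyer, define
\[
R(y)=\max_x\,(x-y)S(x),\qquad \alpha(y)=\Pr[\varphi(v)>y]\le S(y).
\]
These are the profit and the probability of sale of a monopolist with cost $y$. The next lemma is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
Suppose the buyer's distribution is regular. Then, for every real $y$:
\begin{enumerate}
\item[(a)] $R(y)=\int_y^\infty\alpha(x)\,dx$;
\item[(b)] $\int_y^\infty S(x)^2\,dx\ge S(y)R(y)+\E\big[R(\varphi(v))\one\{\varphi(v)>y\}\big]$;
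\item[(c)] $R(y)F'(y)\le S(y)\big(S(y)-\alpha(y)\big)$.
\end{enumerate}
\end{lemma}

\paragraph{Splitting at a median}
Profits and $\FB$ do not change when both distributions are translated by the same amount, so we allow negative valuations when bounding profit. Call $(F,G)$ \emph{centered} if $S+G\ge1$ everywhere and $S(0),G(0)\ge1/2$. If $F$ stochastically dominates $G$, then moving a median of $F$ to $0$ makes the pair centered.

The \emph{reflection} $(v,c)\mapsto(-c,-v)$ gives a new pair with $\tilde S(x)=G(-x)$ and $\tilde G(x)=S(-x)$. It preserves the properties of being centered, symmetric, regular, or MHR. The reflected buyer has virtual valuation $-\psi(c)$ almost surely. Since $\varphi(v)\le v$ and $\psi(c)\ge c$, equation~\eqref{eq:ms} gives, for regular pairs,
\begin{equation}\label{eq:split}
\Pro^*\le\int_{-\infty}^\infty\Pr[\varphi(v)>y]\Pr[\psi(c)<y]\,dy\le\int_0^\infty\alpha G\,dy+\int_0^\infty\tilde\alpha\tilde G\,dy .
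\end{equation}
The integrands $SG$, $S^2G^2$, and $\Psi(S,G)$ are symmetric in $S$ and $G$. Their integrals over $(-\infty,0]$ therefore equal those of the reflected pair over $[0,\infty)$. It thus suffices to prove each profit bound on the positive half-line, for all centered pairs in the relevant class. The following lemma is the main step.

\begin{lemma}\label{lem:key}
If $(F,G)$ is centered and both distributions are regular, then
\[
\int_0^\infty S(x)^2G(x)^2\,dx\ge\frac7{24}\int_0^\infty\alpha(y)G(y)\,dy .
\]
\end{lemma}
\begin{proof}
We first use the buyer's regularity. Write $\varphi=\varphi(v)$ and $T(y)=\int_y^\infty S^2\,dx$. By Fubini's theorem,
\[
I:=\int_0^\infty S^2G^2\,dx=G(0)^2T(0)+\int_0^\infty T(y)\,2G(y)\,dG(y).
\]
At $y=0$ we apply Lemma~\ref{lem:reg}(b) in full, with $S(0),G(0)\ge1/2$. For $y>0$ we keep only $T(y)\ge S(y)R(y)\ge(1-G(y))R(y)$. Substituting Lemma~\ref{lem:reg}(a), we obtain
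\[
I\ge\int_0^\infty\alpha(y)\left(\frac{G(0)^2}{2}+\int_{G(0)}^{G(y)}2u(1-u)\,du\right)dy+\frac14\E\big[R(\varphi)\one\{\varphi>0\}\big].
\]
Since $u\ge2u(1-u)$ for $u\ge1/2$, the expression in large parentheses is at least
\[
\frac18+\int_{1/2}^{G(y)}2u(1-u)\,du=\frac7{24}G(y)+W(G(y)),\quad\text{where } W(u)=\frac{(1-u)(16u^2-8u-1)}{24}.
\]
As $\alpha(y)=\Pr[\varphi>y]$, it follows that
\[
I-\frac7{24}\int_0^\infty\alpha G\,dy\ge\E\left[\one\{\varphi>0\}\left(\int_0^{\varphi}W(G(x))\,dx+\frac{R(\varphi)}4\right)\right].
\]
It therefore suffices to show that
\begin{equation}\label{eq:goal}
\int_0^YW(G(x))\,dx+\frac{R(Y)}4\ge0\qquad\text{for every }Y>0.
\end{equation}

We now use the seller's regularity. The function $W$ is negative on $[1/2,u_*)$ and nonnegative on $[u_*,1]$, where $u_*=(1+\sqrt2)/4$. If $G(0)\ge u_*$, then~\eqref{eq:goal} is immediate. Otherwise, let $G(x_*)=u_*$, and put $z=\min(Y,x_*)$ and $g=G(Y)$. By convexity of $1/G$, the function
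\[
\ell(x)=-\frac1{(1/G)'(x)}=\frac{G(x)^2}{G'(x)}
\]
is positive and nondecreasing on $\{0<G<1\}$. On $(0,z)$ we have $W(G)\le0$ and $\ell\le\ell(z)$. On $(z,Y)$ we have $W(G)\ge0$, and $\ell\ge\ell(z)$ as long as $G<1$. Also, $W(1)=0$. Hence
\begin{equation}\label{eq:omega}
\int_0^YW(G(x))\,dx\ge\ell(z)\int_{G(0)}^g\frac{W(u)}{u^2}\,du\ge\ell(z)\int_{1/2}^g\frac{W(u)}{u^2}\,du=\frac{\ell(z)}{24}\,\Omega(g),
\end{equation}
where
\[
\Omega(g)=-8g^2+24g-7\ln(2g)+\frac1g-12 .
\]
The function $\Omega$ decreases on $[1/2,u_*]$ and increases on $[u_*,1]$. Direct evaluation gives $\Omega(u_*)=-0.0896\ldots>-1/10$ and $\Omega(7/9)=0.0200\ldots>0$. In particular, \eqref{eq:goal} holds if $g\ge7/9$.

Suppose $g<7/9$, and let $h=\ell(Y)(1/g-1/\sqrt g)$. Since $1/G$ lies above its tangent at $Y$, we have $1/G(Y+h)\ge1/g-h/\ell(Y)=1/\sqrt g$. Thus $S(Y+h)\ge1-G(Y+h)\ge1-\sqrt g$, and
\[
\frac{R(Y)}4\ge\frac{h(1-\sqrt g)}4=\frac{\ell(Y)}4\left(\frac1{\sqrt g}-1\right)^2\ge\frac{\ell(z)}{24}\cdot6\left(\frac3{\sqrt7}-1\right)^2 .
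\]
Here $6(3/\sqrt7-1)^2=0.1075\ldots>1/10$. Adding this to~\eqref{eq:omega} proves~\eqref{eq:goal}.
\end{proof}

For the benchmark $\FB$ under MHR, a simpler tool suffices.

\begin{lemma}\label{lem:mhr}
Suppose the buyer's distribution is MHR. Let $w$ be continuous on $[0,1/2]$, nonpositive up to some $\sigma_0\in(0,1/2)$, and nonnegative after it. If $\int_0^{1/2}w(\sigma)\,d\sigma\ge0$, then $\int_{\{S<1/2\}}S(x)\,w(S(x))\,dx\ge0$.
\end{lemma}
\begin{proof}
Let $r(\sigma)$ be the value of $S/F'$ at the point where $S=\sigma$. By MHR, $r$ is positive and nondecreasing. Substituting $\sigma=S(x)$, the integral becomes $\int_0^{1/2}wr\,d\sigma\ge r(\sigma_0)\int_0^{1/2}w\,d\sigma\ge0$.
\end{proof}

\subsection{Symmetric Setting}
We first prove lower bounds on the profit of the sorted mechanism.

\begin{theorem}\label{thm:sym}
In the symmetric setting:
\begin{enumerate}
\item[(a)] if $F$ is doubly regular, then $\Pro_1\ge\frac7{48}\Pro^*$;
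\item[(b)] if $F$ is doubly MHR, then also $\Pro_1\ge\frac{11}{144}\FB$.
\end{enumerate}
\end{theorem}
\begin{proof}
Center the pair. By Lemma~\ref{lem:profit}, $\Pro_1=\frac12\int S^2G^2\,dx$. Part (a) follows from~\eqref{eq:split} by applying Lemma~\ref{lem:key} to the pair and to its reflection.

For (b), let $w(\sigma)=(1-\sigma)\big(\sigma(1-\sigma)-\frac{11}{72}\big)$, so that $S^2G^2-\frac{11}{72}SG=S\,w(S)$. This function changes sign once on $[0,1/2]$, from negative to positive, and
\[
\int_0^{1/2}w(\sigma)\,d\sigma=\frac{11}{192}-\frac{11}{72}\cdot\frac38=0 .
\]
Here $\{S<1/2\}=(0,\infty)$. Lemma~\ref{lem:mhr} and reflection give $\int S^2G^2\,dx\ge\frac{11}{72}\FB$.
\end{proof}

To match these bounds, we make both tails as heavy as the assumptions allow.

\begin{definition}\label{def:tails}
For $\gamma\in\{1,2\}$ and $0<\delta<1/2$, let $F_{\gamma,\delta}$ be the distribution whose quantile function $Q$ satisfies $Q(1/2)=0$ and
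\[
Q'(u)=\max\{\delta,\min(u,1-u)\}^{-\gamma},\qquad 0\le u\le1 .
\]
\end{definition}
Its support is bounded, so a translation makes it nonnegative. By Lemma~\ref{lem:tails}, $F_{2,\delta}$ is doubly regular and $F_{1,\delta}$ is doubly MHR.

\begin{theorem}\label{thm:sym-ub}
For every $\epsilon>0$, there is a doubly regular symmetric instance with $\Pro_1<(\frac7{48}+\epsilon)\Pro^*$, and a doubly MHR symmetric instance with $\Pro_1<(\frac{11}{144}+\epsilon)\FB$.
\end{theorem}
\begin{proof}
Let $F=G=F_{2,\delta}$. By Lemma~\ref{lem:profit},
\[
\Pro_1=\frac12\int_0^1u^2(1-u)^2Q'(u)\,du\le\frac12\int_0^1\max(u,1-u)^2\,du=\frac7{24}.
\]
Fix $\eta\in(\delta,1/2)$ and consider the event $A=\{F(v)>1-\delta,\ \eta<F(c)<1-\eta\}$. We have $\E[\varphi(v)\one\{F(v)>1-\delta\}]=\delta Q(1-\delta)=1-2\delta$. On $A$, writing $u=F(c)$, we have $\psi(c)=Q(u)+uQ'(u)\le2/\eta^2$. Therefore
\[
\E[(\varphi(v)-\psi(c))\one_A]\ge(1-2\eta)\left(1-2\delta-\frac{2\delta}{\eta^2}\right).
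\]
The reflected event $\{F(c)<\delta,\ \eta<F(v)<1-\eta\}$ is disjoint from $A$ and contributes the same amount. Letting $\delta\to0$ and then $\eta\to0$ in~\eqref{eq:ms} gives $\liminf_{\delta\to0}\Pro^*\ge2$. This proves the first claim.

Now let $F=G=F_{1,\delta}$. As $\delta\to0$, monotone convergence gives
\[
\Pro_1\to\int_0^{1/2}u(1-u)^2\,du=\frac{11}{192},\qquad \FB\to2\int_0^{1/2}(1-u)\,du=\frac34 .
\]
The ratio tends to $11/144$.
\end{proof}

For general distributions, the question of~\cite{hajiaghayi2026single} has a negative answer, even with more samples and other mechanisms. The proof is in Appendix~\ref{app:imp}.

\begin{theorem}\label{thm:imp}
Fix $k\ge1$. Consider a mechanism whose only information about the distributions is $k$ samples from each, and which is DSIC and ex-post IR for every realization of the samples. For every $\epsilon>0$, there is a symmetric instance on which $\Pro<\epsilon\,\Pro^*$. The common distribution can be taken to be MHR in the seller's role.
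\end{theorem}

\subsection{Stochastic Dominance Setting}
We start with efficiency. For $f,s\ge0$ with $f+s\le1$, put
\[
D=(1-f)(1-s),\qquad K=f^3(1-f)+s^3(1-s),
\]
\[
N_0(f,s)=\frac{D^2}4+\frac K6,\qquad N_1(f,s)=\frac{D^2+f^2s^2}4+\frac{D(f^2+s^2)}2-\frac K6 .
\]
Let $P_i(x)$ be the probability that $\M_i$ trades and $c\le x<v$. With $f=F(x)$ and $s=1-G(x)$, we have
\begin{equation}\label{eq:layers}
\GFT_i=\int_0^\infty P_i(x)\,dx,\qquad\FB=\int_0^\infty D\,dx,\qquad\E[c]=\int_0^\infty s\,dx .
\end{equation}

\begin{lemma}\label{lem:gft}
If $F$ stochastically dominates $G$, then $P_i(x)\ge N_i(F(x),1-G(x))$ for $i\in\{0,1\}$. Equality holds if $F=G$ at $dF$-almost every point below $x$ and at $dG$-almost every point above $x$.
\end{lemma}
The proof, in Appendix~\ref{app:gft}, separates cases according to the positions of the samples relative to $x$. To state the resulting ratios, define on $[1/2,1]$
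\[
\kappa_0(u)=u-1-\frac{u^2}{12}+\frac1{3u},\qquad\kappa_1(u)=\frac{11u^2}6-4u+\frac72-\frac4{3u}+\frac1{4u^2}.
\]
Their derivatives have the signs of $6u^2-u^3-2$ and $22u^4-24u^3+8u-3$, respectively. Both polynomials increase on $[1/2,1]$. (The derivative of the second is smallest at $u=6/11$, where it equals $104/121$.) Their roots $u_0\approx0.6091$ and $u_1\approx0.7810$ are therefore the minimizers of $\kappa_0$ and $\kappa_1$. Set
\begin{align*}
C_0&=\kappa_0(u_0)=0.1254\ldots,& C_0'&=\frac{3-\sqrt2}{12}=0.1321\ldots,\\
C_1&=\kappa_1(u_1)=0.1969\ldots,& C_1'&=\frac{4-\sqrt2}{12}=0.2154\ldots.
\end{align*}
The case $i=0$ of the next theorem is due to~\cite{hajiaghayi2026single}.

\begin{theorem}\label{thm:dom-eff}
If $F$ stochastically dominates $G$, then $\GFT_i\ge C_i\,\FB$ and $\SW_i\ge C_i'\,\FBW$ for $i\in\{0,1\}$.
\end{theorem}
\begin{proof}
By~\eqref{eq:layers} and Lemma~\ref{lem:gft}, it suffices to show that $N_i\ge C_iD$ and $s+N_i\ge C_i'(s+D)$. If $D=0$, then $N_i=0$ and both hold. Where $D>0$, write $\rho_i=N_i/D$. On the edge $s=0$,
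\[
\rho_0(f,0)=\frac{1-f}4+\frac{f^3}6,\qquad\rho_1(f,0)=\frac{1-f}4+\frac{f^2}2-\frac{f^3}6 .
\]
These functions are convex. Their minima are $C_0'$, at $f=1/\sqrt2$, and $C_1'$, at $f=1-1/\sqrt2$. On the diagonal, expansion gives $\rho_i(1-u,1-u)=\kappa_i(u)\ge C_i$.

Now fix $d=f+s$ and let $t=fs$ range over $[0,d^2/4]$. The quantities $D=1-d+t$, $f^2+s^2=d^2-2t$, and $f^3+s^3=d^3-3dt$ are affine in $t$, while $f^4+s^4=d^4-4d^2t+2t^2$. Thus $N_i-C_iD$ is quadratic in $t$. Its leading coefficient is $\frac14-\frac13<0$ for $i=0$ and $\frac12-1+\frac13<0$ for $i=1$. Its minimum is therefore attained where $fs=0$ or $f=s$. Since $N_i$ is symmetric and $C_i<C_i'$, we conclude that $N_i\ge C_iD$.

For welfare, note that $K/D=f^3/(1-s)+s^3/(1-f)$. Since $f+s\le1$, we have $f^3\le K/D\le f^3+s+s^2$. Also, $D\ge1-f-s$. For both $i$, these bounds give
\[
\rho_i(f,s)\ge\rho_i(f,0)-\frac s4-\frac s6\ge C_i'-\frac{5s}{12}.
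\]
As $D\le1$, it follows that $s+N_i\ge C_i'D+\frac7{12}s\ge C_i'(s+D)$.
\end{proof}

We next turn to profit.

\begin{theorem}\label{thm:dom-pro}
Suppose $F$ stochastically dominates $G$.
\begin{enumerate}
\item[(a)] If both distributions are regular, then $\Pro_0\ge\frac7{96}\Pro^*$ and $\Pro_1\ge\frac{\sqrt2-1}4\Pro^*$.
\item[(b)] If both distributions are MHR, then also $\Pro_0\ge\frac1{27}\FB$ and $\Pro_1\ge\frac1{20}\FB$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:mhr}. Center the pair. The bound for $\M_0$ follows from Lemma~\ref{lem:profit}, Lemma~\ref{lem:key}, and~\eqref{eq:split}. For $\M_1$, let $\lambda=\sqrt2-1$. By Lemma~\ref{lem:profit} and~\eqref{eq:split}, it suffices to show that
\begin{equation}\label{eq:sorted}
\int_0^\infty\big(\Psi(S,G)-\lambda\alpha G\big)\,dx\ge0 .
\end{equation}

Let $V(\sigma)=\sigma-\frac23\sigma^3-\frac5{12}$ for $0\le\sigma\le1/2$, and $V(\sigma)=0$ for $\sigma\ge1/2$. This function is Lipschitz and nondecreasing. We claim that at every $x\ge0$ with $S(x)\ne1/2$,
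\begin{equation}\label{eq:two}
S^2V'(S)\le\Psi(S,G)\qquad\text{and}\qquad SV(S)\le\Psi(S,G)-\lambda SG .
\end{equation}
For $S>1/2$, this follows from Lemma~\ref{lem:psi}(a), because $G\ge G(0)\ge1/2$. For $S<1/2$, the first inequality is Lemma~\ref{lem:psi}(b) with parameter $0$. The second follows from Lemma~\ref{lem:psi}(b) with parameter $\lambda$, provided that
\[
\chi(\sigma):=2\sigma(\sigma-\lambda/2)_+^2-\tfrac23\sigma^3\le\tfrac5{12}-\lambda\qquad\text{on }[0,1/2].
\]
Now $\chi\le0$ on $[0,\lambda/2]$, and $\chi''=8\sigma-4\lambda\ge0$ on $(\lambda/2,1/2]$. Since $(1+\lambda)^2=2$, we also have $\chi(1/2)=\frac5{12}-\lambda>0$. This proves~\eqref{eq:two}.

Let $\bar v$ be the top of the support of $F$, and define $\Phi(x)=R(x)V(S(x))$. This function is absolutely continuous, and $\Phi(0)=\Phi(\bar v)=0$. By parts (a) and (c) of Lemma~\ref{lem:reg}, for almost every $x\in(0,\bar v)$,
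\[
-\Phi'=\alpha V(S)+RF'\,V'(S)\le\frac\alpha S\cdot SV(S)+\left(1-\frac\alpha S\right)S^2V'(S)\le\Psi(S,G)-\lambda\alpha G .
\]
The last step uses~\eqref{eq:two} and $0\le\alpha\le S$. We integrate over $(0,\bar v)$. Beyond $\bar v$ we have $\alpha=0$ and $\Psi\ge0$, so~\eqref{eq:sorted} follows.
\end{proof}

For the efficiency upper bounds, we need instances that meet the equality condition of Lemma~\ref{lem:gft}. The two distributions should coincide at both extremes and differ only in between.

\begin{definition}\label{def:blocks}
Let $f,s\ge0$ with $m=1-f-s\ge0$, and let $0<\delta<1/4$. Writing $U[\cdot,\cdot]$ for a uniform distribution, the instance $\mathcal I_\delta(f,s)$ is
\begin{align*}
F&=f\,U[0,\delta]+m\,U[1-2\delta,1-\delta]+s\,U[1-\delta,1],\\
G&=f\,U[0,\delta]+m\,U[\delta,2\delta]+s\,U[1-\delta,1].
\end{align*}
\end{definition}

\begin{theorem}\label{thm:dom-ub}
Let $\epsilon>0$ and $i\in\{0,1\}$. Each of the following holds on some instance in which $F$ stochastically dominates $G$:
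\begin{enumerate}
\item[(a)] $\GFT_i<(C_i+\epsilon)\FB$;
\item[(b)] $\SW_i<(C_i'+\epsilon)\FBW$;
\item[(c)] both distributions are regular and $\Pro_0<(\frac7{96}+\epsilon)\Pro^*$;
\item[(d)] both distributions are MHR and $\Pro_0<(\frac{11}{288}+\epsilon)\FB$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:blocks}, the instance $\mathcal I_\delta(f,s)$ satisfies dominance, and $(\GFT_i,\FB,\E[c])\to(N_i(f,s),D,s)$ as $\delta\to0$. For (a), take $f=s=1-u_i$, so that $N_i/D=C_i$. For (b), take $s=0$, with $f=1/\sqrt2$ if $i=0$ and $f=1-1/\sqrt2$ if $i=1$. Then $\E[c]\to0$ and $N_i/D=C_i'$. Parts (c) and (d) follow from Theorem~\ref{thm:sym-ub}, since $\Pro_0=\Pro_1/2$ on symmetric instances.
\end{proof}

The same instances close the gap between $1/4$ and $7/16$ left by~\cite{babaioff2020bulow} for trade without a broker.

\begin{proposition}\label{prop:nobroker}
Over instances in which $F$ stochastically dominates $G$, the worst-case ratio $\GFT/\FB$ of offering $p\sim F$ to both agents is exactly $3/8$.
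\end{proposition}
\begin{proof}
With $f=F(x)$ and $s=1-G(x)$, the probability that trade occurs and $c\le x<v$ is
\[
(1-f)\int_0^xG\,dF+\frac{(1-s)(1-f)^2}2\ge D\cdot\frac{f^2+1-f}2\ge\frac38D .
\]
On $\mathcal I_\delta(1/2,0)$, both inequalities are equalities for all $x\in(2\delta,1-2\delta)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Concluding Remarks}
Several questions remain. For regular distributions under stochastic dominance, we have placed the profit ratio of the sorted mechanism between $(\sqrt2-1)/4$ and $7/48$, but have not determined it. The MHR rows of Table~\ref{tab:dom} are also not exact, and neither is the ratio to $\Pro^*$ for doubly MHR distributions. It would also be interesting to know how much more a single-sample broker can guarantee on regular instances if her prices need not equal the samples.

\appendix

\section{Preliminaries for Upper-Bound Proofs}
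We verify the properties of the instances in Definitions~\ref{def:tails} and~\ref{def:blocks}.

\begin{lemma}\label{lem:tails}
The distribution $F_{\gamma,\delta}$ has a continuous positive density on its support. It is doubly MHR if $\gamma=1$ and doubly regular if $\gamma=2$.
\end{lemma}
\begin{proof}
The density at $x=Q(u)$ is $1/Q'(u)$, which is continuous and positive. Moreover,
\[
\frac{S(x)^\gamma}{F'(x)}=\left(\frac{1-u}{\max\{\delta,\min(u,1-u)\}}\right)^\gamma .
\]
On the four intervals cut out by $\delta$, $1/2$, and $1-\delta$, the fraction in parentheses equals $(1-u)/\delta$, $(1-u)/u$, $1$, and $(1-u)/\delta$, respectively. It is continuous and nonincreasing. For $\gamma=1$ this makes $(-\log S)'$ nondecreasing, and for $\gamma=2$ it makes $(1/S)'$ nondecreasing. The seller's conditions follow because the distribution is symmetric about $0$.
\end{proof}

\begin{lemma}\label{lem:blocks}
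In $\mathcal I_\delta(f,s)$, the distribution $F$ stochastically dominates $G$. As $\delta\to0$, we have $\GFT_i\to N_i(f,s)$, $\FB\to(1-f)(1-s)$, and $\E[c]\to s$.
\end{lemma}
\begin{proof}
We obtain $F$ from $G$ by moving mass upward, which gives dominance. Let $x\in(2\delta,1-2\delta)$, so that $F(x)=f$ and $1-G(x)=s$. The mass of $F$ below $x$ lies in $[0,\delta]$, the mass of $G$ above $x$ lies in $[1-\delta,1]$, and $F=G$ on both intervals. Hence $P_i(x)=N_i(f,s)$ by Lemma~\ref{lem:gft}. All other values of $x$ contribute at most $4\delta$ to each integral in~\eqref{eq:layers}.
\end{proof}

\section{Omitted Proofs}
\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
Let $[\underline v,\bar v]$ be the support of $F$. All terms vanish for $y\ge\bar v$, so assume $y<\bar v$. The derivative of $(x-y)S(x)$ on the support is $-(\varphi(x)-y)F'(x)$. This gives Myerson's identity~\cite{myerson1981optimal},
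\begin{equation}\label{eq:myerson}
(x-y)S(x)=\E[(\varphi(v)-y)\one\{v>x\}]\qquad\text{for }x\in[\underline v,\bar v].
\end{equation}
A price outside the support is no better than the nearest endpoint. Since $\varphi$ is nondecreasing, the maximum is attained at the point $\pi\in[\underline v,\bar v]$ for which $\{v>\pi\}=\{\varphi(v)>y\}$ almost surely. Hence $R(y)=\E[(\varphi(v)-y)_+]$, which is (a). Moreover, $S(\pi)=\alpha(y)$ and $R(y)=(\pi-y)\alpha(y)>0$, so $y<\pi<\bar v$.

On $[y,\pi]$, the convex function $1/S$ lies below its chord. Therefore
\[
\int_y^\pi S^2\,dx\ge(\pi-y)\int_0^1\left(\frac{1-t}{S(y)}+\frac t{S(\pi)}\right)^{-2}dt=(\pi-y)S(y)S(\pi)=S(y)R(y).
\]
By~\eqref{eq:myerson}, each $x\in(\underline v,\bar v)$ is an optimal price for the cost $\varphi(x)$. Thus $R(\varphi(x))=(x-\varphi(x))S(x)=S(x)^2/F'(x)$, and
\[
\int_\pi^{\bar v}S^2\,dx=\int_\pi^{\bar v}R(\varphi(x))\,dF(x)=\E\big[R(\varphi(v))\one\{\varphi(v)>y\}\big].
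\]
Adding the last two displays proves (b). Finally, the slope of $1/S$ at $y$ is at most the slope of the same chord:
\[
\frac{F'(y)}{S(y)^2}\le\frac{1/\alpha(y)-1/S(y)}{\pi-y}=\frac{S(y)-\alpha(y)}{S(y)R(y)} .
\]
This is (c).\qed

\subsection{Proof of Theorem~\ref{thm:imp}}\label{app:imp}
We use the standard argument that a seller cannot price well at many geometric scales at once. Fix $0<\delta\le1/2$, $H_0\ge4$, and $n\ge1$, and let $H_j=2^jH_0$ for $0\le j\le n$. Let $X(v)$ and $P(v)$ be the trade probability and the payment of a buyer who reports $v$, averaged over independent $U[0,1]$ draws of $c$ and of all $2k$ samples.

By DSIC, $X$ and $P$ are nondecreasing. Put $\Delta_0=X(H_0)$ and $\Delta_j=X(H_j)-X(H_{j-1})$ for $j\ge1$. Ex-post IR gives $P(H_0)\le H_0\Delta_0$, and DSIC gives $P(H_j)-P(H_{j-1})\le H_j\Delta_j$. Thus
\[
\sum_{j=0}^n\frac{P(H_j)}{H_j}\le\sum_{i=0}^n\Delta_i\sum_{j=i}^n2^{i-j}\le2 ,
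\]
so some $H\in\{H_0,\dots,H_n\}$ satisfies $P(H)\le2H/n$.

Let $F=G=(1-\delta)U[0,1]+\delta U[0,H]$. This distribution function is concave on $[0,\infty)$, so it is MHR in the seller's role. Offering $H/2$ to the buyer and $1$ to the seller shows that
\[
\Pro^*\ge\left(\frac H2-1\right)\frac\delta2(1-\delta)\ge\frac{\delta H}{16}.
\]
By ex-post IR, $p_s\ge0$ and $p_b\le v$, so it suffices to bound $\E[p_b]$. Call a draw \emph{rare} if it comes from the second component of the mixture. If $v$ is not rare, the buyer pays at most $1$. With probability at most $\delta$, the only rare draw is $v$, and the buyer then pays at most $P(H)\le2H/n$ in expectation. With probability at most $(2k+1)\delta^2$, both $v$ and another draw are rare, and he then pays at most $H$. Hence
\[
\frac{\Pro}{\Pro^*}\le16\left(\frac1{\delta H_0}+\frac2n+(2k+1)\delta\right).
\]
Choosing $\delta$ small, and then $n$ and $H_0$ large, makes this less than $\epsilon$.\qed

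\subsection{Proof of Lemma~\ref{lem:gft}}\label{app:gft}
Let $f=F(x)$ and $s=1-G(x)$. We split the event defining $P_i(x)$ into three cases.

\paragraph{The samples lie on opposite sides of $x$}
By~\eqref{eq:straddle0} and~\eqref{eq:straddle1}, this case contributes $D^2/4$ for $\M_0$ and at least $(D^2+f^2s^2)/4$ for $\M_1$.

\paragraph{Both samples are at most $x$}
The event $v>x$ has probability $1-f$ and ensures that the buyer accepts. Condition on $p=y\le x$. For $\M_0$ we need $c\le q\le y$, which has probability $G(y)^2/2$. For $\M_1$ we may also have $c\le y<q\le x$, for a total of $G(x)G(y)-G(y)^2/2$. Both expressions are nondecreasing in $G(y)\in[0,G(x)]$, so replacing $G(y)$ by $F(y)$ can only decrease them. Integrating against $dF(y)$, the contributions for $\M_0$ and $\M_1$ are at least
\[
\frac{(1-f)f^3}6\qquad\text{and}\qquad\frac{Df^2}2-\frac{(1-f)f^3}6 .
\]

\paragraph{Both samples exceed $x$}
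The event $c\le x$ has probability $1-s$ and ensures that the seller accepts. Given $q=y>x$, the remaining requirements have probability $S(y)^2/2$ for $\M_0$ and $S(x)S(y)-S(y)^2/2$ for $\M_1$. We replace $S(y)$ by $1-G(y)\le S(y)$ and integrate against $dG(y)$. The contributions are at least
\[
\frac{(1-s)s^3}6\qquad\text{and}\qquad\frac{Ds^2}2-\frac{(1-s)s^3}6 .
\]

The three cases sum to $N_i(f,s)$. We used $G\ge F$ only inside integrals against $dF$ below $x$ and against $dG$ above $x$. This gives the condition for equality.\qed

\subsection{Proof of Theorem~\ref{thm:dom-pro}(b)}\label{app:mhr}
By Lemma~\ref{lem:profit} and reflection, it suffices to show for centered MHR pairs that
\[
\int_0^\infty\left(S^2G^2-\frac4{27}SG\right)dx\ge0\qquad\text{and}\qquad\int_0^\infty\left(\Psi(S,G)-\frac15SG\right)dx\ge0 .
\]
Where $x\ge0$ and $S\ge1/2$, we have $SG\ge1/4$, so both integrands are nonnegative. On $\{S<1/2\}$, we bound each integrand below by $S\,w(S)$ for a function $w$ that satisfies the conditions of Lemma~\ref{lem:mhr}.

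For the first integral, let $m(\sigma)=\sigma(1-\sigma)-\frac4{27}$. Since $1-S\le G\le1$, we have $G(SG-\frac4{27})\ge G\,m(S)\ge w(S)$, where $w(\sigma)=\min\{m(\sigma),(1-\sigma)m(\sigma)\}$. This function changes sign once on $[0,1/2]$, from negative to positive, at some $\sigma_0<1/5$. By convexity, $-m(\sigma)\le\frac4{27}(1-\sigma/\sigma_0)$ on $[0,\sigma_0]$. Hence
\[
\int_0^{1/2}w\,d\sigma=\int_0^{1/2}(1-\sigma)m\,d\sigma+\int_0^{\sigma_0}\sigma m\,d\sigma\ge\frac1{576}-\frac4{27}\cdot\frac{\sigma_0^2}6>\frac1{576}-\frac2{2025}>0 .
\]

For the second integral, Lemma~\ref{lem:psi}(b) lets us take $w(\sigma)=\sigma-\frac15-2\sigma(\sigma-\frac1{10})_+^2$. This function is concave with $w(0)<0<w(1/2)$, so it changes sign once. Finally,
\[
\int_0^{1/2}w\,d\sigma=\frac1{40}-\frac{32}{1875}>0 .
\]
Lemma~\ref{lem:mhr} now gives both inequalities.\qed

\end{document}
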